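# Nonnegative Surplus and the Round Complexity of Safe Resource Allocation Over Anonymous Dynamic Digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A resource allocation algorithm is safe if the agents never use more than the network owns. We study deterministic algorithms for anonymous agents that broadcast synchronously and know their out-degrees, but know neither the network size $n$ nor the connectivity period $K$. Messages, memory and computation are unrestricted. We prove that, for each horizon, every safe algorithm is a nonnegative-surplus scheme. We then determine the cost of safety for coupled resources with convex costs and compact, convex, downward-closed local constraints. On every fixed strongly connected digraph, the optimal time to reach relative error $\varepsilon$ equals a random-walk hitting time, up to an additive $2n$. On time-varying digraphs, the optimal worst-case time is $(\Theta(nK))^{n-1}\ln(1/\varepsilon)$ for $n\ge3$ and $\varepsilon\le1/2$, whereas $2nK$ rounds suffice without safety. The lower bound persists for randomized algorithms that are safe with probability one. If any positive failure probability is allowed and the network is fixed in advance, $O(nK+\ln(1/\varepsilon))$ rounds suffice.**

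***Index Terms*—Resource allocation, anonymous networks, dynamic digraphs, nonnegative surplus, lower bounds.**

## I. Introduction

In a resource allocation problem, $n$ agents divide a stock $D\in\mathbb R^m_+$ so as to minimize the sum of their costs. When the iterates $x_i(k)$ are used as they are computed, for instance as power set points, they must satisfy $\sum_i x_i(k)\preceq D$ at every step. We call this property *safety*. We ask which distributed algorithms have it and how fast they can be.

Algorithms with feasible iterates are well developed for undirected or balanced networks [3]–[8]. For unbalanced digraphs, gradient tracking converges linearly [9], [10], but does not enforce the budget during the transient. Xu, Han, Cai, Lin, Yan and Fu [1], building on [2], gave an algorithm for time-varying digraphs that uses only local knowledge. Each agent stores unallocated resources in a nonnegative surplus and passes shares of it to its out-neighbors. By Lemmas 2 and 3 of [1], this algorithm is safe. No rate is proved there, although simulations show a time nearly linear in $K$. The authors suggest that a signed surplus might be faster, and they call for a better understanding of the surplus mechanism, in particular for coupled resources.

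Particular averaging iterations are known to be exponentially slow on digraphs [11]. This is not an obstacle to general algorithms. Using history trees, anonymous agents can compute input frequencies in a linear number of rounds [12], [13]. A $2^{O(n\log n)}$ bound for terminating counting on digraphs with a leader was also recently reduced to $2n-1$ [14]. One might therefore expect that a well-designed safe algorithm is fast as well.

We show that this is false under the local information structure of [1].

1. The surplus mechanism has a converse. Every safe deterministic algorithm carries a nonnegative surplus, whether or not it computes one (Theorem 1).
2. On each fixed digraph, the optimal time of a safe algorithm is a hitting time, up to an additive $2n$ (Theorem 2).
3. On time-varying digraphs, the optimal worst-case time is $(\Theta(nK))^{n-1}\ln(1/\varepsilon)$, for $n\ge3$ and $\varepsilon\le1/2$ (Theorem 3). A signed surplus can beat this bound only by over-allocating.
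4. Randomization does not help if safety must hold with probability one. It gives linear time, on networks fixed in advance, if a positive failure probability is allowed (Theorem 4).

The lower bounds use one resource and quadratic costs, and assume nothing about linearity, continuity, memory or message size. The upper bounds cover coupled resources and nonsmooth convex costs, but use long messages and exact local optimization. To our knowledge, neither the converse nor a superpolynomial lower bound for unrestricted safe algorithms was known.

Several ingredients come from earlier work. Views and covering arguments are standard for anonymous networks [15]–[17]. Passing nonnegative credit is a classical way to maintain a global invariant [18]–[20]. Theorem 1 is analogous to the existence of local currents for conserved quantities in cellular automata [21]. Lemma 2 is the flow-equation method of [12], [13], and Rule A below is a divisible sandpile [22].

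Section II formulates the problem. Section III proves the converse and presents the algorithm, and Section IV gives the matching bounds. Section V treats target computation and randomization. Sections VI and VII contain examples and conclusions. Technical lemmas are proved in the appendix.

*Notation:* The order $\preceq$, the minimum and the absolute value act entrywise on vectors. We write $[a]_+=\max\{a,0\}$.

## II. Preliminaries and Problem Formulation

### A. Preliminaries for Graphs

Digraphs have no loops or parallel edges. A *network* is a sequence of digraphs $\mathcal G(k)=(\mathcal V,\mathcal E(k))$, $k\ge0$, on $n\ge2$ nodes, that is jointly strongly connected with some *period* $K$. This means that the union of any $K$ consecutive digraphs is strongly connected. Round $k$ uses $\mathcal G(k)$ and leads from time $k$ to time $k+1$. In this round, node $i$ has in-neighbors $\mathcal N_i^+(k)$, out-neighbors $\mathcal N_i^-(k)$ and out-degree $d_i(k)$.

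A *journey* is a path whose edges occur in strictly increasing rounds. Until it includes every node, the set reached by journeys from a given node grows at least once in every $K$ rounds. Hence any $\Delta:=(n-1)K$ consecutive rounds contain a journey from each node to every other.

On a fixed strongly connected digraph $\mathcal G$, consider the walk that moves to a uniformly chosen out-neighbor in each round. Let $\mathbb P_u$ be its law when started at $u$, and let $\tau_v\ge0$ be the time of its first visit to $v$. For $0<\varepsilon<1$, the *hitting time* of $\mathcal G$ is

$$H_{\mathcal G}(\varepsilon):=\min\{t:\ \mathbb P_u(\tau_v>t)\le\varepsilon\ \text{ for all }u,v\}.$$

### B. Safe Resource Allocation Problem

The *input* $\alpha_i$ of agent $i$ consists of a cost $F_i$, a set $X_i\subset\mathbb R_+^m$, an endowment $e_i\in\mathbb R^m_+$, and possibly private parameters. With $D:=\sum_i e_i$, the problem is

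$$\text{minimize }\sum_{i=1}^nF_i(x_i)\quad\text{subject to}\quad x_i\in X_i,\quad\sum_{i=1}^n x_i=D.\tag{1}$$

*Assumption 1:* Each $X_i$ is nonempty, compact, convex and downward closed, meaning that $0\preceq x'\preceq x\in X_i$ implies $x'\in X_i$. Each $F_i$ is continuous and convex on $X_i$. ▲

Both $F_i$ and $X_i$ may couple the resources. The problem of [1] is a special case after its lower limits are shifted to zero.

The *test inputs* involve only the first resource and have $X=[0,1]$ and $F(x)=(x-\theta)^2$. A *supplier* has $(\theta,e)=(0,1)$, a *consumer* has $(1,0)$, and a *relay* has $(0,0)$. A *test instance* has one supplier, one consumer and $n-2$ relays. Its unique optimum gives the whole unit to the consumer.

*Assumption 2:* Inputs are assigned arbitrarily, with repetitions allowed, from a set that contains the test inputs. All agents run the same program. In each round, an agent learns its out-degree, broadcasts one message, and receives the multiset of its in-neighbors' messages. It has no other information. ▲

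Both assumptions hold throughout. The information available to an agent is described recursively:

- A *view* of depth $0$ is an input.
- A *message* of depth $k$ is a pair $(V,d)$, where $V$ is a view of depth $k$ and $d\ge1$ is an integer.
- A view of depth $k+1$ is a triple $(V,d,\mathcal M)$, where $V$ has depth $k$, $d\ge0$ is an integer, and $\mathcal M$ is a finite multiset of messages of depth $k$. It has the same input as $V$.

In an execution, $V_i(0)=\alpha_i$ and

$$V_i(k+1)=\big(V_i(k),\ d_i(k),\ \{\!\{(V_j(k),d_j(k)):j\in\mathcal N_i^+(k)\}\!\}\big).$$

Every view *contains* itself. The view $(V,d,\mathcal M)$ also contains everything contained in $V$ or in the views of the messages in $\mathcal M$. Thus $V_i(k)$ contains a view $U$ of depth $k_0$ exactly when $U=V_j(k_0)$ for some $j$ that has a possibly empty journey to $i$ in rounds $k_0,\dots,k-1$.

The state of any deterministic protocol is a function of the view, and agents can compute their views by broadcasting them. We therefore define an *algorithm* as any map $\xi$ that assigns to each view a point of its set $X$. Its output is $x_i(k)=\xi(V_i(k))$. Algorithms are deterministic except in Section V-B.

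An algorithm is *safe at time $t$* if $\sum_ix_i(t)\preceq D$ for all networks and inputs. It is *safe* if this holds for every $t$. It is *interruptible* if $\sum_ix_i(t_i)\preceq D$ for all networks, inputs and *consistent* times $t_i$. Consistency means that $(j,i)\in\mathcal E(k)$ and $k<t_i$ imply $k<t_j$, so that every message received before stopping was also sent before stopping.

An allocation is *$\varepsilon$-optimal* if $\sum_i|x_i-x_i^*|\preceq\varepsilon D$ for some optimum $x^*$ of (1). The *$\varepsilon$-time* of an algorithm on a class of networks is the least $T$ such that $x(t)$ is $\varepsilon$-optimal for all $t\ge T$, all networks in the class, and all inputs for which (1) is feasible.

*Remark 1:* Our lower bounds require safety only for test inputs. For these inputs, (1) is always feasible, since $x_i=e_i$ satisfies its constraints. ▲

## III. Nonnegative-Surplus Based Algorithms

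A *transfer rule* assigns an amount $y(\sigma)\in\mathbb R^m_+$ to each message $\sigma$. With the convention $y(V,0)=0$, it determines *holdings*

$$r(\alpha)=e(\alpha),\qquad r(V,d,\mathcal M)=r(V)-d\,y(V,d)+\sum_{\sigma\in\mathcal M}y(\sigma),\tag{2}$$

where $e(\cdot)$ denotes the endowment. The rule is *admissible* if $d\,y(V,d)\preceq r(V)$ for every message. Holdings are then nonnegative.

Write $r_i(k)=r(V_i(k))$, $y_i(k)=y(V_i(k),d_i(k))$ and $s_i(k)=r_i(k)-x_i(k)$. Then $\sum_ir_i(k)=D$, and

$$s_i(k+1)=s_i(k)-d_i(k)y_i(k)+\sum_{j\in\mathcal N_i^+(k)}y_j(k)-\big(x_i(k+1)-x_i(k)\big).$$

The choice $y_i=s_i/(d_i+1)$ gives the surplus update (9c) of [1]. A nonnegative surplus clearly implies safety. Our first theorem is the converse.

*Theorem 1:* Let $\xi$ be any algorithm.

(a) It is safe at time $t$ if and only if some admissible rule satisfies $\xi(W)\preceq r(W)$ for all views $W$ of depth $t$.

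(b) It is interruptible if and only if a single admissible rule satisfies $\xi(W)\preceq r(W)$ for all views $W$. ▲

The proof turns a Farkas certificate into a network. Let $a_\sigma(W)$ be the number of copies of $\sigma$ that the owner of $W$ has received, minus the number it has sent. Formally, $a_\sigma$ vanishes at depth $0$, and

$$a_\sigma(V,d,\mathcal M)=a_\sigma(V)+\operatorname{mult}_{\mathcal M}(\sigma)-d\,\mathbf 1[\sigma=(V,d)].$$

Then $r(W)=e(W)+\sum_\sigma a_\sigma(W)y(\sigma)$, and this sum is finite.

*Lemma 1:* Let $W_1,\dots,W_N$ be views of depths $t_1,\dots,t_N$ such that $\sum_la_\sigma(W_l)\le0$ for all $\sigma$. For some $Q\ge2$, there is a network consisting of $Q$ relays and, for each $l$, $Q$ agents whose view at time $t_l$ is $W_l$. These times, together with time $0$ for the relays, are consistent. ▲

*Proof of Theorem 1:* Suppose that a rule exists. At consistent times, every amount received has been debited from its sender, so $\sum_ir_i(t_i)\preceq D$. This proves sufficiency in both parts.

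For necessity we treat each resource separately, so let $m=1$. In (a), let $\mathcal W$ consist of the views of depth $t$, and consider only messages of depth less than $t$. In (b), take all views and all messages. We seek $y\ge0$ such that

$$e(W)+\sum_\sigma a_\sigma(W)y(\sigma)\ge\xi(W)\qquad\text{for all }W\in\mathcal W.\tag{3}$$

*Step 1: Every finite subsystem is solvable.* Otherwise, Farkas' lemma gives finitely many weights $\omega_W\ge0$ with

$$\sum_W\omega_Wa_\sigma(W)\le0\ \text{ for all }\sigma,\qquad\sum_W\omega_W\big(\xi(W)-e(W)\big)>0.$$

The weak inequalities define a rational polyhedral cone, in which rational points are dense. We may therefore take the weights to be integers. Apply Lemma 1 to a list with $\omega_W$ copies of each $W$. The relays own nothing and have nonnegative outputs. Total output thus exceeds total endowment, at time $t$ in (a) and at consistent times in (b). This is a contradiction.

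*Step 2: The system forces admissibility.* For $\sigma=(V,d)$, let $\sigma^\circ=(V,d,\emptyset)$. In (a), extend $\sigma^\circ$ to depth $t$ by rounds without edges. Since $\xi\ge0$, inequality (3) for $\sigma^\circ$ implies

$$d\,y(\sigma)\le r(V).\tag{4}$$

*Step 3: The whole system is solvable.* For $\sigma=(V,d)$, define

$$B_\sigma=e(V)+\sum_\rho|a_\rho(V)|B_\rho$$

by induction on depth. Say that $\sigma$ *occurs* in $W$ if $a_\sigma(W)\ne0$. Enlarge a finite subset of $\mathcal W$ until it includes $\sigma^\circ$ for every $\sigma$ occurring in one of its members. The result is finite, because all other messages occurring in $\sigma^\circ$ have smaller depth than $\sigma$.

Take a solution of the enlarged subsystem and set the non-occurring variables to zero. By (4) and induction, it lies in $\prod_\sigma[0,B_\sigma]$. This product is compact, and each inequality in (3) defines a closed subset. The finite intersection property gives a solution of (3). In (a), extend it by zero to deeper messages. By (4), the resulting rule is admissible. ■

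Theorem 1 suggests separating the computation of an optimum from the delivery of resources. In the following algorithm, agent $i$ has a *target* $z_i(k)\in X_i$. The targets may violate the budget.

---

**Algorithm 1: Nonnegative-Surplus Delivery**

*Initialization:* $r_i(0)=e_i$.

*Update:*

$$\begin{aligned}
x_i(k)&=\min\{z_i(k),r_i(k)\},\qquad s_i(k)=r_i(k)-x_i(k),\\
y_i(k)&=p_i(k)s_i(k)/d_i(k)\qquad(\text{zero if }d_i(k)=0),\\
r_i(k+1)&=r_i(k)-d_i(k)y_i(k)+\textstyle\sum_{j\in\mathcal N_i^+(k)}y_j(k).
\end{aligned}$$

---

For any targets and any gains $p_i(k)\in[0,1]$, the algorithm is interruptible and $x_i(k)\in X_i$. We use two choices of gain.

**Rule A.** Set $p_i(k)=1$.

**Rule B.** Let $\lambda(W)$ be the longest delay recorded in $W$. Precisely, it is the maximum of $1$ and all differences $\operatorname{depth}(W')-\operatorname{depth}(U)$ such that $W$ contains $W'=(V,d,\mathcal M)$, and $W'$ contains $U$ but $V$ does not.

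Let $M=M_i(k)$ be the least power of two that is at least $\lambda(V_i(k))$. The current *epoch* of agent $i$ is $[\ell M,(\ell+1)M)$, where $\ell=\lfloor k/M\rfloor$. Its *index* is the integer $q\ge1$ for which $(\ell+1)/2^{q-1}$ is an odd integer. Set

$$p_i(k)=\begin{cases}1/2&\text{if $k$ is the first round of this epoch with }d_i(k)>0,\\ q/(M+2q)&\text{otherwise.}\end{cases}$$

Unless stated otherwise, the targets are those of the next lemma, which is proved in Section V-A.

*Lemma 2:* There is an algorithm for the targets with the following property. Whenever (1) is feasible, it has an optimum $x^*$ such that $z_i(k)=x_i^*$ for all $i$ and all $k\ge2nK$. ▲

Neither the gains nor the targets require knowledge of $n$, $K$ or $\varepsilon$.

## IV. Convergence Analysis

We show that Algorithm 1 is essentially as fast as any safe algorithm.

*Theorem 2:* Let $\mathcal G$ be any fixed strongly connected digraph and let $0<\varepsilon<1$. Every algorithm that is safe on all fixed strongly connected digraphs has $\varepsilon$-time at least $H_{\mathcal G}(\varepsilon)$ on $\mathcal G$. Algorithm 1 with Rule A has $\varepsilon$-time at most $H_{\mathcal G}(\varepsilon)+2n$ on $\mathcal G$. ▲

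A walk visits at most $t$ new nodes in $t$ steps, so $H_{\mathcal G}(\varepsilon)\ge(1-\varepsilon)(n-1)$. For $\varepsilon\le1/2$, the two bounds are therefore within a factor of $7$ on every digraph.

*Theorem 3:* Let $n\ge3$, $K\ge1$ and $0<\varepsilon\le1/2$. On the class of $n$-agent networks with period $K$, every safe algorithm has $\varepsilon$-time at least

$$(nK/64)^{n-1}\ln(1/\varepsilon).$$

On the same class, Algorithm 1 with Rule B has $\varepsilon$-time at most $(500\,nK)^{n-1}\ln(1/\varepsilon)$. ▲

We need four lemmas. The first bounds what an agent may take, even if safety is only approximate and is required only on digraphs of bounded size.

*Lemma 3:* Let $\mathcal G$ be a strongly connected digraph with $n$ nodes, let $N\ge1$ be an integer, and let $\beta>0$. Suppose that an algorithm satisfies $\sum_ix_i(t)\preceq\beta D$ on every fixed strongly connected digraph with at most $n(N+1)$ nodes. Then on $\mathcal G$, for every $v$,

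$$x_v(t)\preceq\beta\sum_u\Big(\mathbb P_u(\tau_v\le t)+\frac tN\Big)e_u.$$

▲

The second gives slow networks. Let $\mathcal G_n$ be the digraph in which each $i<n$ has out-neighbors $\{1,\dots,i-1\}\cup\{i+1\}$, and $n$ has the single out-neighbor $1$.

*Lemma 4:* Let $n\ge3$ and $K\ge1$. Give one unit to agent $1$ and nothing to the others. There is a random network with period $K$ such that, for every admissible rule and every $t$,

$$\mathbb E[1-r_n(t)]\ge\exp\big(-t/(nK/64)^{n-1}\big).$$

Moreover, $\mathbb P_1(\tau_n>t)\ge\exp(-t/(n-2)!)$ on $\mathcal G_n$. ▲

The other two lemmas concern Algorithm 1. Given an execution, consider a *token* that moves in round $k$ from agent $i$ to a uniformly chosen out-neighbor with probability $p_i(k)$, and otherwise stays. It always stays if $d_i(k)=0$.

*Lemma 5:* Consider one resource, and suppose that $z_i(k)=z_i$ for all $i$ and all $k\ge t_0$. Then $S(k):=\sum_is_i(k)$ is nonincreasing for $k\ge t_0$. If $t\ge t_0$ and $x_v(t)<z_v$, then $s_v$ vanishes on $[t_0,t]$ and

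$$S(t)\le\sum_us_u(t_0)\,\mathbb P\big(\text{a token at $u$ at time $t_0$ avoids $v$ during }[t_0,t]\big).$$

▲

*Lemma 6:* Use Rule A on a fixed strongly connected $\mathcal G$, with arbitrary targets. Let $x^*$ be an optimum. Suppose that $x_i^*$ and all $z_i(k)$ with $k\ge t_0$ lie between $\underline z_i\succeq0$ and $\overline z_i$, where $\sum_i(\overline z_i-\underline z_i)\preceq\eta D$. Then $x(t)$ is $(\varepsilon+2\eta)$-optimal for all $t\ge t_0+H_{\mathcal G}(\varepsilon)$. ▲

*Remark 2:* Lemma 6 does not need long messages. On a fixed digraph, any algorithm whose iterates lie in the sets $X_i$ and converge to an optimum can supply the targets. It is then made safe with $m$ extra numbers per message and an additive delay of one hitting time. ▲

*Proof of Theorem 2:* If $t<H_{\mathcal G}(\varepsilon)$, there are $u\ne v$ with $\mathbb P_u(\tau_v>t)>\varepsilon$. Take the test instance with supplier $u$ and consumer $v$. Lemma 3 with $\beta=1$ and $N\to\infty$ gives $1-x_v(t)>\varepsilon$. The upper bound follows from Lemmas 2 and 6 with $K=1$, $t_0=2n$ and $\eta=0$. ■

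*Proof of Theorem 3:* Let $T$ be the $\varepsilon$-time of a safe algorithm, which we may assume finite. Take the test instance with supplier $1$ and consumer $n$. Theorem 1(a) gives an admissible rule with

$$1-r_n(T)\le1-x_n(T)\le\varepsilon$$

on every network in the class. Lemma 4 now gives the lower bound.

For the upper bound, fix one resource. For $k\ge2nK$, Lemma 2 gives $x_i(k)\le x_i^*$, so the error equals $S(k)$. By Lemma 5, it is nonincreasing.

Let $M(k)=\max_iM_i(k)$. Every view reaches every agent within $\Delta$ rounds, so $\lambda(V_i(k))\le\Delta$ and $M(k)\le2nK$. Since $\lambda$ is monotone under containment, $M(k)$ is nondecreasing and

$$M(k-\Delta)\le M_i(k)\le M(k).\tag{5}$$

Call an epoch $[t_0,t_0+M)$ *good* if its index is $n$, if $t_0-\Delta\ge2nK$, and if $M(k)=M$ throughout $[t_0-\Delta,t_0+2nK]$.

*Step 1: Every view spreads within a good epoch.* By (5), all agents use this epoch. Suppose that $V_v(t_0+M)$ does not contain $V_u(t_0)$. Then the view of $v$ first contains it at a time $k\in(t_0+M,t_0+\Delta]$. This gives $M(k)\ge k-t_0>M$, a contradiction.

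*Step 2: A good epoch contracts the error.* We claim that

$$S(t_0+M)\le(1-\gamma)S(t_0),\qquad\gamma:=n^{-2}6^{-n}(4nK)^{-(n-2)}.\tag{6}$$

We may assume $S(t_0+M)>0$, so that $x_v(t_0+M)<x_v^*$ for some $v$. Some agent has surplus at least $S(t_0)/n$ at time $t_0$. Surplus is a function of the view. Hence Step 1 gives an agent $u$ with $s_u(t_0)\ge S(t_0)/n$ that has a journey to $v$ within the epoch. By Lemma 5, $u\ne v$.

Flood from $u$, starting in round $t_0$. Attach each newly reached agent to an already reached agent from which it receives. The resulting tree contains a journey from $u$ to $v$ within the epoch, with at most $n-1$ hops. If there are exactly $n-1$ hops, the tree is a path. Its first hop then occurs in the first round of the epoch in which $u$ has an out-neighbor, and in that round $p_u=1/2$.

We bound the probability that the token follows this journey. Put $p=n/(M+2n)\le1/2$. Each hop has probability at least $p/n\ge1/(4nK)$, and a hop with gain $1/2$ has probability at least $1/(2n)$. In either case, the hops together have probability at least $(2n)^{-1}(4nK)^{-(n-2)}$.

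Each agent uses gain $1/2$ at most once in the epoch. The waiting steps therefore have probability at least $2^{-(n-1)}(1-p)^M$. Moreover,

$$(1-p)^{-M}=\Big(1+\frac n{M+n}\Big)^M\le3^n.$$

The token thus reaches $v$ with probability at least $n\gamma$, and Lemma 5 gives (6).

*Step 3: Good epochs are frequent.* Put $P=2^{n+1}nK$. For a given $M$, epochs of index $n$ start every $2^nM\le P$ rounds. The times in $[2nK,t]$ form at most $2nK$ intervals on which $M(\cdot)$ is constant. An interval of $J$ times contains at least

$$(J-3nK)/P-1\ge J/P-2$$

good epochs. So $[2nK,t]$ contains at least $t/P-4nK-1$ disjoint good epochs.

Let $R=\gamma^{-1}\ln(1/\varepsilon)$. Since $n\ge3$ and $\varepsilon\le1/2$, we have $R\ge4nK+1$. For $t\ge2PR$, there are thus at least $R$ good epochs, and (6) gives $S(t)\le\varepsilon D$. Finally,

$$2PR=n^2\,12^n(4nK)^{n-1}\ln(1/\varepsilon),$$

and $n^2\,12^n+1\le125^{n-1}$ for $n\ge3$. Hence $\lceil2PR\rceil$ is at most the stated bound. ■

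A fast algorithm must in fact exceed the budget by a large factor, and it does so already on moderately sized networks.

*Corollary 1:* Let $n\ge3$. Suppose that an algorithm is $\frac12$-optimal at time $t\ge1$ on $\mathcal G_n$, for the test instance with supplier $1$ and consumer $n$. Let $N\le(n-2)!$ be a positive integer and let $0<\beta<N/(4t)$. Then the algorithm allocates more than $\beta D$ at time $t$ on some fixed strongly connected digraph with at most $n(N+1)$ nodes. ▲

*Proof:* Otherwise, Lemmas 3 and 4 give

$$\tfrac12\le x_n(t)\le\beta\big(t/(n-2)!+t/N\big)\le2\beta t/N<\tfrac12.\qquad■$$

## V. Target Computation and Randomization

### A. Computing the Targets

The following procedure adapts [13, Secs. 3.3–3.4]. We include its analysis for completeness.

---

**Algorithm 2: Target of Agent $i$ at Time $k$**

1. List the views of depth $t=\lfloor k/2\rfloor$ contained in $V_i(k)$.
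2. Find a probability vector $\omega$ on this list such that $\sum_W\omega_Wa_\sigma(W)=0$ for all $\sigma$. Let $f_\alpha$ be the total weight of the views with input $\alpha$.
3. Minimize $\sum_\alpha f_\alpha F_\alpha(\zeta_\alpha)$ subject to $\zeta_\alpha\in X_\alpha$ and $\sum_\alpha f_\alpha(\zeta_\alpha-e(\alpha))=0$. Select a minimizer by a fixed rule that depends only on this program.
4. Set $z_i(k)=\zeta_{\alpha_i}$. If any step fails, set $z_i(k)=0$.

---

*Proof of Lemma 2:* Let $k\ge2nK$. Then $t\ge nK$ and $k-t\ge\Delta$, so the list consists of all views at time $t$. Their true frequencies solve the equations in line 2, because every copy of a message that is sent is also received. We show that every solution yields the true input frequencies.

Partition the agents by their views. This partition refines over time and changes at most $n-1$ times. It is therefore constant on $[jK,(j+1)K]$ for some $0\le j<n$.

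Given a solution $\omega$, divide each $\omega_W$ equally among the agents with view $W$ at time $t$. Then average these weights within each class of the constant partition, obtaining weights $\mu_l$. If the depth of $\sigma$ lies in $[jK,(j+1)K)$, then $a_\sigma(V_l(t))$ is constant on classes. The equation for $\sigma$ therefore survives the averaging.

Let a class $C$ have out-degree $d>0$ in a round $k'$ of this window. The equation for its message reads

$$\sum_{(l,l')\in\mathcal E(k'),\ l\in C}\mu_{l'}=d\,|C|\,\mu_C,$$

where $\mu_C$ is the common weight in $C$. The left side has $d|C|$ terms. Hence no edge in the window leaves the set on which $\mu$ is largest. Joint strong connectivity gives $\mu\equiv1/n$. Agents in a class share their input, so each $f_\alpha$ is correct.

By convexity, averaging an optimum of (1) over agents with equal inputs preserves optimality. Thus line 3 gives an optimum of (1), and it is the same for all agents and all $k\ge2nK$. ■

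### B. Randomized Algorithms

Now let each agent draw, at every time, an independent uniform symbol from a finite set that may depend on the time. The network and the inputs are fixed before the draws.

*Theorem 4:*

(a) Suppose that a randomized algorithm is safe with probability one. For all $n\ge3$, $K\ge1$ and $t$, there is a test instance on an $n$-agent network with period $K$ whose expected error at time $t$ is at least $\exp(-t/(nK/64)^{n-1})$.

(b) For every $\delta\in(0,1)$, there is a randomized algorithm for which, on every network, the following holds with probability at least $1-\delta$. For all $t$, $\sum_ix_i(t)\preceq D$. If (1) is feasible, then $x(t)$ is also $2^{-t}$-optimal for all $t\ge3nK$. ▲

Random identifiers alone do not prove (b), since they collide when the unknown $n$ is large. Instead, a small reserve covers the effect of the collisions.

*Proof:* (a) Append to each input the symbols drawn up to time $t$. Every assignment of symbols has positive probability, so the resulting deterministic algorithm is safe at time $t$. Theorem 1(a) applies to it, with any fixed symbols given to the relays of Lemma 1. Lemma 4 then applies to each assignment. Its random network does not depend on the symbols, so averaging proves the claim.

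(b) Output zero for $t<3$. For each $t\ge3$, compute $x(t)$ by a separate run in rounds $t-2h,\dots,t-1$, where $h=\lfloor t/3\rfloor$. In this run, discard a message if its sender's out-degree or its receiver's in-degree exceeds $h$. Within $h$ rounds, an agent then reaches at most $B=(h+1)^h$ agents and is reached by at most $B$.

Each agent draws a label uniformly from a set of size $Q=\lceil(m+1)4^tB^2/\delta\rceil$. In the first $h$ rounds, the agents flood their pairs of label and input. Agent $u$ obtains the pairs of a set $P_u\ni u$ of agents.

If the labels in its list are distinct and (1) is feasible for the list, $u$ selects an optimum by a fixed rule. It takes its own component as its target. It also divides each resource in $e_u$ in proportion to this optimum, and writes each share on a *voucher* bearing its own label and the recipient's label. Otherwise, its target is zero and it writes nothing.

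In the last $h$ rounds, the agents flood the vouchers. Those of $u$ reach a set $R_u$. Agent $w$ adds up the distinct vouchers addressed to its label, obtaining $c_w$. It outputs the minimum of its target and $(1-2^{-t})c_w$.

The sets $P_u$ and $R_u$ depend only on the network. Let $Z_u$ count the pairs of distinct agents in $P_u\times R_u$ with equal labels, so that $\mathbb EZ_u\le B^2/Q$. Each voucher of $u$ is counted by at most $1+Z_u$ agents. Hence

$$\sum_wc_w\preceq D+\sum_uZ_ue_u.$$

By Markov's inequality, $\sum_uZ_ue_u\preceq2^{-t}D$ except with probability $m2^tB^2/Q$. When this holds, $\sum_wx_w(t)\preceq(1-4^{-t})D$.

If $t\ge3nK$, nothing is discarded, both floods are complete, and $n\le B$. All labels are then distinct except with probability $B^2/Q$. If they are distinct and (1) is feasible, all agents select the same optimum $x^*$, and $c_w=x_w^*$. Thus $x(t)=(1-2^{-t})x^*$.

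Run $t$ fails with probability at most $\delta2^{-t}$. Summing over $t$ completes the proof. ■

## VI. Examples

*Ring and complete digraph.* On a directed ring, $H_{\mathcal G}(\varepsilon)=n-1$, so safe allocation takes linear time. On the complete digraph with $n\ge3$, we have $\mathbb P_u(\tau_v>t)=(1-\frac1{n-1})^t$ for $u\ne v$. For $\varepsilon\le1/2$, safe allocation takes $\Theta(n\ln(1/\varepsilon))$ rounds there, although the diameter is one.

*Out-degree two.* Take the edges $(i,i+1)$ for $i<n$ and $(i,1)$ for $i>1$. An excursion from node $1$ reaches node $n$ with probability $2^{-(n-2)}$. Hence $H_{\mathcal G}(1/2)\ge2^{n-3}$, so exponential delays do not require large out-degrees.

*Twenty agents.* On $\mathcal G_{20}$, every agent's target is optimal after $40$ rounds. Yet every safe deterministic algorithm needs at least $18!\ln2>4\cdot10^{15}$ rounds to deliver half of the unit from agent $1$ to agent $20$. The algorithm of Theorem 4(b) has error $2^{-60}$ after $60$ rounds, with probability at least $1-\delta$.

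*Dependence on the period.* For fixed $n\ge3$ and $\varepsilon\le1/2$, the optimal worst-case time grows as $K^{n-1}$. The nearly linear growth observed in [1] therefore cannot be a worst-case guarantee for any safe deterministic algorithm.

## VII. Conclusion

For deterministic anonymous agents with only local knowledge, never over-allocating is equivalent to carrying a nonnegative surplus for each horizon. Resources must consequently travel as a random walk does, even when information spreads much faster. This determines the optimal time on each fixed digraph up to $2n$ rounds, and the worst-case time on dynamic digraphs up to the constant in the base.

Two questions remain open. One is whether the upper bound of Theorem 3 can be attained with short messages. The other is the optimal delivery time when the local sets are not downward closed, so that an agent may need one resource before it can release another.

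## Appendix

*Proof of Lemma 1:* Let $t=\max_lt_l$. We first build a multigraph on $\{0,1,\dots,N\}$ for each round $k<t$, where node $0$ is a relay.

If $k<t_l$, let $(V,d,\mathcal M)$ be the view of depth $k+1$ obtained from $W_l$ by repeatedly taking first components. Give node $l$ exactly $d$ outgoing half-edges marked $(V,d)$, and one incoming half-edge marked $\sigma$ for each $\sigma\in\mathcal M$. By hypothesis, each mark has at least as many outgoing as incoming half-edges. Match every incoming half-edge to a distinct outgoing one with the same mark. Direct the remaining outgoing half-edges to node $0$.

Number the edges of each round $1,2,\dots$, and choose $Q\ge2$ larger than all these numbers. Replace each node $l$ by copies $(l,j)$, $j\in\mathbb Z_Q$, with the input of $W_l$, or the relay input if $l=0$. Replace edge number $c$, from $l$ to $l'$, by the edges $(l,j)\to(l',j+c)$. There are now no loops or parallel edges. From round $t$ on, use the complete digraph. This gives a network with period $t+1$.

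By induction on $k\le t_l$, each copy of $l$ has at time $k$ the view obtained by truncating $W_l$ to depth $k$. Before round $t$, the relays send nothing and copies of $l$ send only in rounds $k<t_l$. The stated times are therefore consistent. ■

*Proof of Lemma 3:* We construct a digraph with many copies of $v$ and few copies of the agents that could supply it. Set $N_k(v)=N$ for $0\le k\le t$. For $i\ne v$, set $N_t(i)=0$ and

$$N_k(i)=\Big\lceil\frac1{d_i}\sum_{j\in\mathcal N_i^-}N_{k+1}(j)\Big\rceil\qquad(k<t).$$

Downward induction gives, for all $i$, the inequalities $N_{k+1}(i)\le N_k(i)\le N$ and

$$d_iN_k(i)\ge\sum_{j\in\mathcal N_i^-}N_{k+1}(j),\qquad N_k(i)\le N\,\mathbb P_i(\tau_v\le t-k)+t-k.\tag{7}$$

Create $N_0(i)$ copies of $i$, each with the input of $i$ and with $d_i$ outgoing half-edges. Give them *grades* in $\{0,\dots,t\}$ so that exactly $N_k(i)$ have grade at least $k$.

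A copy of $j$ with grade $g\ge1$ requests, for each in-neighbor $i$ of $j$, one edge from a copy of $i$ with grade at least $g-1$. Serve the requests in decreasing order of grade. The first inequality in (7) ensures that a suitable half-edge is always available.

Add $n$ relays forming a complete digraph. Direct the unused half-edges of each copy to distinct relays, and add an edge from one relay to every copy of grade $0$. The resulting digraph has no loops or parallel edges and at most $n(N+1)$ nodes. By induction on $k$, a copy of $i$ with grade at least $k$ has at time $k$ the view that $i$ has in $\mathcal G$. In particular, all $N$ copies of $v$ output $x_v(t)$ at time $t$.

It remains to obtain strong connectivity. Let $Z$ be the set of copies that cannot be reached from the added relays, and let $\nu_i$ count the copies of $i$ in $Z$. These copies have positive grade and receive only from $Z$. Therefore

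$$d_i\nu_i\ge\sum_{j\in\mathcal N_i^-}\nu_j.$$

The set of minimizers of $\nu_i$ is thus closed under out-edges. Since $\mathcal G$ is strongly connected, $\nu_i$ is a constant $\nu$. Equality then holds above, so no edge enters or leaves $Z$.

Let $Y$ be the set of copies that cannot reach the added relays, with counts $\nu_i'$. All their out-edges end in $Y$, and a copy of $j$ receives at most one edge from copies of $i$. Hence $d_i\nu_i'\le\sum_{j\in\mathcal N_i^-}\nu_j'$. Considering maximizers shows that $\nu'$ is constant and equality holds. Every copy in $Y$ then has positive grade and receives only from $Y$. It follows that $Y\subseteq Z$.

Deleting $Z$ therefore leaves a strongly connected digraph and changes no remaining view. The hypothesis gives

$$(N-\nu)\,x_v(t)\preceq\beta\sum_u\big(N_0(u)-\nu\big)e_u.$$

On $\mathcal G$ itself, the hypothesis gives $x_v(t)\preceq\beta\sum_ue_u$. Add $\nu$ times this inequality, divide by $N$, and apply the second inequality in (7). ■

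*Proof of Lemma 4:* Given positive numbers $c_2,\dots,c_{n-1}$ with product $A$, choose positive $g_1,\dots,g_{n-1}$ with sum $1$ and $g_i=c_ig_{i-1}$. Since $g_1+g_{n-1}\le1$, we have $g_1\le1/(1+A)$, and hence $1-g_1\ge\exp(-1/A)$. Define

$$w_i=\sum_{j=i}^{n-1}g_j,\qquad w_n=0,\qquad\Phi(k)=\sum_iw_ir_i(k).$$

Then $\Phi(0)=1$ and $r_1(k)\le\Phi(k)\le1-r_n(k)$. By (2),

$$\Phi(k+1)-\Phi(k)=\sum_iy_i(k)\sum_{j\in\mathcal N_i^-(k)}(w_j-w_i).\tag{8}$$

In both constructions below, agent $n$ sends only to $1$, so its term in (8) is nonnegative. Agent $1$ sends only to $2$. When it does, admissibility makes its term at least $-g_1\Phi(k)$.

*Case 1: $K\le8$.* Use the fixed digraph $\mathcal G_n$ and $c_i=i-1$, so that $A=(n-2)!$. For $1<i<n$, the inner sum in (8) is at least $(i-1)g_{i-1}-g_i=0$. Hence $\Phi(t)\ge\exp(-t/(n-2)!)$.

The same calculation applies to the law of the walk started at $1$ and stopped at $n$, for which $y_i=r_i/d_i$ when $i<n$ and $y_n=0$. This proves the last assertion of the lemma.

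*Case 2: $K\ge9$.* Put $L=\lfloor K/3\rfloor$, so that $L-1\ge K/8$. Stage $\ell$ consists of the rounds $[\ell L,(\ell+1)L)$. Only the *active* agents $i\equiv\ell\pmod2$ send in this stage:

- An active agent $1$ sends to $2$ in the last round only.
- An active agent $n$ sends to $1$ in every round.
- For each active $i$ with $1<i<n$, draw a round $\kappa_i$ of the stage, uniformly and independently. Agent $i$ sends to $\{1,\dots,i-2\}\cup\{i+1\}$ in round $\kappa_i$, and to $\{1,\dots,i-1\}$ in all other rounds.

Any $K$ consecutive rounds contain two consecutive full stages, and hence the cycle $1\to2\to\dots\to n\to1$. Every outcome therefore has period $K$.

During a stage, an active agent $i$ with $1<i<n$ has constant out-degree and hears only from active agents $j$ with $i<j<n$. By downward induction on $i$, its views during the stage depend only on earlier stages and on the $\kappa_j$ with $j>i$. Thus $y_i(k)$ is independent of $\kappa_i$, and the expectation of its term in (8) is at least

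$$\mathbb E[y_i(k)]\Big(\big(i-1-\tfrac1L\big)g_{i-1}-\tfrac1Lg_i\Big).$$

This vanishes for $c_i=L(i-1)-1$. With this choice, $A\ge(n-2)!\,(L-1)^{n-2}$. Agent $1$ sends in $\lfloor t/(2L)\rfloor$ rounds before time $t$, so $\mathbb E\Phi(t)\ge\exp(-t/(2LA))$.

In both cases, $\mathbb E\Phi(t)\ge\exp(-t/T_0)$ with $T_0=(n-2)!\,(K/8)^{n-1}$. Finally, $(n-2)!\ge(n/8)^{n-1}$. This holds at $n=3$, and in passing from $n$ to $n+1$ the right side grows by a factor of at most $3(n+1)/8\le n-1$. ■

*Proof of Lemma 5:* An agent sends only from its surplus, so $r_i(k+1)\ge x_i(k)$. With constant targets, this gives $x_i(k+1)\ge x_i(k)$, and $S=D-\sum_ix_i$ is nonincreasing. Moreover,

$$s_i(k+1)\le r_i(k+1)-x_i(k)=\sum_js_j(k)\Pi_{ji}(k),$$

where $\Pi(k)$ is the transition matrix of the token. If $x_v(t)<z_v$, then $x_v(k)<z_v$ on $[t_0,t]$, so $s_v(k)=0$ there. Iterating the displayed inequality with coordinate $v$ deleted proves the claim. ■

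*Proof of Lemma 6:* Fix one resource. Let $I_i(k)$ be $r_i(t_0)$ plus the amount received by $i$ in rounds $t_0,\dots,k-1$. Let $O_i(k)$ be the amount it sent in those rounds. Then $r_i=I_i-O_i$, and

$$O_i(k+1)=\max\{O_i(k),\,I_i(k)-z_i(k)\},\qquad I_i(k)=r_i(t_0)+\sum_{j\in\mathcal N_i^+}\frac{O_j(k)}{d_j}.$$

Since $I_i$ is nondecreasing,

$$O_i(k+1)\ge[I_i(k)-\overline z_i]_+,\qquad O_i(k)\le[I_i(k)-\underline z_i]_+.$$

Use primes for the execution that starts from the same holdings at $t_0$ and has the constant targets $\overline z_i$. It satisfies $O_i'(k+1)=[I_i'(k)-\overline z_i]_+$, so induction gives $I_i\ge I_i'$. Consequently,

$$x_i(t)\ge\min\{I_i(t),\underline z_i\}\ge\min\{I_i'(t),\underline z_i\}\ge x_i'(t)-(\overline z_i-\underline z_i).$$

Both $x_i(t)$ and $x_i^*$ lie between this last quantity and $\overline z_i$. Therefore

$$\sum_i|x_i(t)-x_i^*|\le\eta D+\sum_i\big(\overline z_i-x_i'(t)\big).$$

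If the last sum is zero, we are done. Otherwise, $x_v'(t)<\overline z_v$ for some $v$. Under Rule A the token is the random walk on $\mathcal G$, so Lemma 5 gives $S'(t)\le\varepsilon D$. Since $\sum_i\underline z_i\le D$, the last sum equals $\sum_i\overline z_i-D+S'(t)\le(\eta+\varepsilon)D$. ■
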